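# THE EXACT GAIN FROM CENTER CONDITIONS FOR A SECANT–LIKE METHOD IN BANACH AND HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best q–linear ratio of a Secant–like method for nonsmooth generalized equations at a solution, not necessarily isolated, where the inverse map is Aubin continuous. Let $\mu$ and $\lambda$ bound the center and the full oscillation of the divided differences at the solution, multiplied by the Aubin modulus, with $0<\mu\le\lambda\le2\mu$ and $\lambda<1$. The infimum of the ratios that can be guaranteed at every step is $\mu(1-\lambda)^{-\mu/\lambda}$ in Banach spaces and $\mu/(1-\mu)$ in Hilbert spaces. The proofs rest on a centered Lyusternik–Graves theorem with optimal constants. For contractive perturbations, the center constant can replace the Lipschitz constant in the distance estimate when both spaces are Hilbert spaces, but in general not when only one of them is.

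**MSC 2010.** 65K10, 49J53, 47H04, 49M15.

**Key words.** Secant–like method, generalized equation, Aubin continuity, center condition, ratio of convergence, Lyusternik–Graves theorem, lion and man.

## 1. INTRODUCTION

This paper asks how much a center condition on divided differences can improve the local analysis of a Secant–like method. Let $X$, $Y$ be real Banach spaces, let $F:X\to Y$ be continuous, and let $G:X\rightrightarrows Y$ have closed graph. A solution $x^*$ of the generalized equation

$$0\in F(x)+G(x)\tag{1}$$

is approximated, from two starting points $x_0,x_1$ and with a fixed $\beta\in[0,1[$, by

$$y_k=\beta x_k+(1-\beta)x_{k-1},\qquad 0\in F(x_k)+[y_k,x_k;F](x_{k+1}-x_k)+G(x_{k+1}).\tag{2}$$

The divided differences $[x,y;F]$, $x\ne y$, are bounded linear operators such that

$$[x,y;F](y-x)=F(y)-F(x).\tag{3}$$

We look for the best $c$ such that, from all starting points near $x^*$, the iterates can be chosen with

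$$\|x_{k+1}-x^*\|\le c\,\|x_k-x^*\|\qquad(k\ge1).\tag{4}$$

For $G=\{0\}$, method (2) was studied by Hernández and Rubio [10]. Hilout [11] treated (1) when $(F+G)^{-1}$ is Aubin continuous with modulus $M$. His ratio contains the factor $1/(1-Md)$, where $d$ bounds all the divided differences. Argyros and Hilout [2] use a center condition and state a ratio with the factor $1/(1-Md_0)$, where $d_0$ bounds only the operators $[x,x^*;F]$. That statement needs correction (Remark 1), but it raises a natural question. Let $\Phi$ be Aubin continuous with modulus $M$ around $(0,0)$, and consider

$$x\in\Phi(z+f(x)),\tag{5}$$

where $Mf$ has Lipschitz constant $\lambda<1$ and satisfies the center bound $M\|f(x)\|\le\mu\|x\|$. What is the best $K$ such that, for small $z$, (5) has a solution with $\|x\|\le KM\|z\|$?

The Lyusternik–Graves theorem gives $1/(1-\lambda)$; see [7], [8, Theorem 5E.1], [6, Theorem 4.5]. The value $1/(1-\mu)$ is known under extra assumptions. One is strong metric subregularity [5], which makes the solution isolated. Another is that $\Phi^{-1}$ is linear and the dimension finite [6]; see also [15] for finite–dimensional results under a topological condition on the fibres. Without such assumptions we know of no published result that determines $K$.

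We obtain the following values.

| $X$ | $Y$ | best constant $K$ (an infimum) |
|---|---|---|
| Banach | Banach | $(1-\lambda)^{-\mu/\lambda}$ |
| Hilbert | Hilbert | $1/(1-\mu)$ |
| Banach | Hilbert | $K_3$ of (8), provided $\lambda\le3\mu$ |
| Hilbert | Banach | unbounded as $\lambda\to1$, for each fixed $\mu$ |

From the first two lines and their extremal examples we derive the optimal ratios in (4). With only the center condition on the divided differences, a ratio $c<1$ is guaranteed exactly when $\mu<\sqrt2-1$ in Banach spaces, and exactly when $\mu<1/2$ in Hilbert spaces. The Lyusternik–Graves estimate requires $\mu<1/3$.

It helps to read (5), with $M=1$, as a pursuit. A lion moves the point $p$ in $x\in\Phi(z+p)$ at unit speed. He must catch a man $f(x)$, who has speed at most $\lambda$ and stays in a ball of radius $\mu t$ at time $t$. We borrow two ideas from Rado's lion and man problem [13], [4]: the lion stays on the man's radius, and the man, following Besicovitch, turns away from the lion at prescribed times. See [1] for capture times in a fixed disc and [14] for a link with the fixed point property. We also use continuation for set–valued contractions, as in [9].

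Section 2 contains two known lemmas and the assumptions. The upper estimates are proved in Section 3. Section 4 gives the lower bounds and the comparison with [2].

## 2. PRELIMINARIES AND ASSUMPTIONS

We write $B_r(x)$ for a closed ball, $t^+=\max\{t,0\}$, and $e(C,A)=\sup_{x\in C}\operatorname{dist}(x,A)$.

**Definition 1.** *A map $\Phi:Y\rightrightarrows X$ with $x^*\in\Phi(0)$ is Aubin continuous (pseudo–Lipschitz) around $(0,x^*)$, with constants $M,a,b>0$, if*

$$e(\Phi(y)\cap B_a(x^*),\Phi(y'))\le M\|y-y'\|\qquad\text{for all }y,y'\in B_b(0).\tag{6}$$

*It is $M$–Lipschitz if this holds with $a=b=\infty$.*

After a normalization, (6) will be used in the following form:

$$\text{if }x\in\Phi(y)\text{ and }y'\in Y,\text{ there is }x'\in\Phi(y')\text{ with }\|x'-x\|\le\|y'-y\|.\tag{7}$$

The first lemma is the classical Lyusternik–Graves iteration [7].

**Lemma 1.** *Let $\Phi$ have closed graph and satisfy (7), and let $g:X\to Y$ be $\ell$–Lipschitz with $\ell<1$. If $x\in\Phi(z+p)$ and $r=\|g(x)-p\|/(1-\ell)$, then some $x'\in B_r(x)$ satisfies $x'\in\Phi(z+g(x'))$. The hypotheses are needed only on $B_r(x)$ and $B_r(z+p)$.*

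*Proof.* Starting from $u_0=x$, (7) gives $u_{j+1}\in\Phi(z+g(u_j))$ with $\|u_{j+1}-u_j\|\le\ell^j\|g(x)-p\|$. Take $x'=\lim u_j$. □

The second lemma combines the hyperconvexity of complete metric trees [12] with the retraction theorem of [3].

**Lemma 2.** *If a subset $\Gamma$ of a metric space is a complete metric tree for the induced distance, there is a 1–Lipschitz retraction of the space onto $\Gamma$.*

Divided differences of $F$ are assumed to be given for all pairs of distinct points in a convex neighborhood $V$ of $x^*$. Our assumptions are:

($\mathcal H1$) $\|[x,x^*;F]-[u,v;F]\|\le\omega(\|x-u\|,\|x^*-v\|)$ on $V$, where $\omega$ is continuous and nondecreasing in each argument.

($\mathcal H2$) $(F+G)^{-1}$ is Aubin continuous around $(0,x^*)$ with constants $M,a,b$.

Put $\mu=M\omega(0,0)$. We take $\mu>0$, adding a small constant to $\omega$ if necessary.

($\mathcal H3$) The number $\lambda\in[\mu,2\mu]$ satisfies $\lambda<1$ and
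$$M\limsup_{x,y,u,v\to x^*}\|[x,y;F]-[u,v;F]\|\le\lambda .$$

The first two assumptions are those of [2]. If $\mu<1/2$, the triangle inequality shows that ($\mathcal H1$) implies ($\mathcal H3$) with $\lambda=2\mu$.

For any $0<\mu\le\lambda<1$ and $s\in[0,1]$, set
$$\nu=\sqrt{\lambda^2-\mu^2},\qquad S(s)=\sqrt{1-\nu^2s^2},\qquad \tau_*(s)=\exp\int_0^s\frac{\mu\,d\sigma}{S(\sigma)-\mu\sigma},$$
and define

$$K_1=(1-\lambda)^{-\mu/\lambda},\qquad K_2=\frac1{1-\mu},\qquad K_3=\tau_*(1)=\frac{\exp(\mu\nu\lambda^{-2}\arcsin\nu)}{\big(\sqrt{1-\nu^2}-\mu\big)^{\mu^2/\lambda^2}}.\tag{8}$$

These constants are continuous in $(\mu,\lambda)$ and coincide when $\mu=\lambda$. If $\mu<\lambda$, then $1-\lambda s<S(s)-\mu s<1-\mu s$ for $s>0$, so $K_2<K_3<K_1<1/(1-\lambda)$.

## 3. CONVERGENCE STUDY

We distinguish three cases.

- Case 1: $X$ and $Y$ are arbitrary Banach spaces.
- Case 2: $X$ and $Y$ are Hilbert spaces.
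- Case 3: $Y$ is a Hilbert space and $\lambda\le3\mu$.

The inequality in Case 3 is automatic under ($\mathcal H3$).

**Theorem 1.** *Assume ($\mathcal H1$)–($\mathcal H3$) and Case $i$. For every $c>\mu K_i$ there is $\delta>0$ such that, for all distinct $x_0,x_1\in B_\delta(x^*)$, (2) has a solution $x_2$ with $\|x_2-x^*\|\le c\|x_1-x^*\|$. If $c<1$, there is a sequence generated by (2), stopped if it reaches $x^*$, which satisfies (4).*

The theorem follows from a centered form of the Lyusternik–Graves theorem.

**Proposition 1.** *Let $0<\mu\le\lambda<1$. Let $\Phi$ have closed graph and be Aubin continuous around $(0,0)$ with constants $M,a,b$. Let $f:B_a(0)\to Y$ satisfy*

$$M\|f(x)\|\le\mu\|x\|,\qquad M\|f(x)-f(x')\|\le\lambda\|x-x'\|.\tag{9}$$

*In Case $i$, for every $K>K_i$ there is $\rho>0$, depending only on $K,\mu,\lambda,M,a,b$, such that for $\|z\|\le\rho$ the inclusion (5) has a solution with $\|x\|\le KM\|z\|$.*

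*Proof.* We may assume $z\ne0$. Multiply $M,\mu,\lambda$ by a common factor slightly larger than one, keeping $\lambda<1$ and $K_i<K$. Then divide the norm of $Y$ by $\|z\|$ and that of $X$ by $M\|z\|$. Now $M=\|z\|=1$, and (7) and (9) hold on balls whose radii tend to infinity as $\rho\to0$. All the points constructed below are bounded in terms of $K,\mu,\lambda$ alone, so they lie in these balls when $\rho$ is small.

By (7), we can fix $x_0\in\Phi(z)$ with $\|x_0\|\le1$.

**Case 1.** Fix $n$. Lemma 1 gives successively $x_j\in\Phi(z+\frac jnf(x_j))$, $1\le j\le n$, with
$$\|x_j-x_{j-1}\|\le\frac{\|f(x_{j-1})\|}{n(1-\lambda j/n)}\le\frac{\mu\|x_{j-1}\|}{n(1-\lambda j/n)}.$$
So $x_n$ solves (5), and
$$\|x_n\|\le\exp\sum_{j=1}^n\frac{\mu}{n(1-\lambda j/n)}\longrightarrow\exp\int_0^1\frac{\mu\,ds}{1-\lambda s}=K_1 .$$

**Case 2.** We replace $f$ by a positively homogeneous map that agrees with it on a suitable surface, solve the homogeneous problem, and return to $f$. Choose $\sigma>1$ with $R:=\sigma/(1-\mu)<K$, and $\ell\in\,]\lambda,1[$ with $\ell^2\ge\mu$.

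*Step 1: the homogeneous map.* Put
$$Q(x)=\ell^2\|x\|^2-\|f(x)\|^2,\qquad q=(\ell^2-\mu^2)R^2,\qquad \Sigma=\{w\in B_R(0):Q(w)=q\}.$$
For a unit vector $v$ and $0\le t<t'\le R$, (9) gives
$$\|f(t'v)\|^2-\|f(tv)\|^2\le\lambda\mu\,(t'^2-t^2).$$
So $Q$ increases strictly along each ray, from $0$ to a value at least $q$ at radius $R$. Hence every $x\neq0$ is uniquely of the form $tw$ with $t=t(x)>0$ and $w\in\Sigma$. Define $g(x)=tf(w)$, and $t(0)=0$, $g(0)=0$. Then $g=f$ on $\Sigma$, and

$$\|g(x)\|\le\mu\|x\|,\qquad \ell^2\|x\|^2-\|g(x)\|^2=q\,t(x)^2.\tag{10}$$

For $w,w'\in\Sigma$, expanding $\|f(w)-f(w')\|^2\le\ell^2\|w-w'\|^2$ gives $\ell^2\langle w,w'\rangle-\langle f(w),f(w')\rangle\le q$. Therefore

$$\ell^2\langle x,x'\rangle-\langle g(x),g(x')\rangle\le q\,t(x)t(x')\le\ell^2\|x\|\|x'\|-\|g(x)\|\|g(x')\|.\tag{11}$$

The second inequality follows from (10) and $(A^2-B^2)(A'^2-B'^2)\le(AA'-BB')^2$. By (10) and the first inequality,
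$$\ell^2\|x-x'\|^2-\|g(x)-g(x')\|^2\ge q\,(t(x)-t(x'))^2 .$$
Thus $g$ is $\ell$–Lipschitz and $t$ is continuous. Finally, let
$$\Theta(u,v)=\|u-v\|^2-(\|u\|-\|v\|)^2=2(\|u\|\|v\|-\langle u,v\rangle).$$
This function is nonnegative and positively homogeneous in each argument, and (11) gives

$$\Theta(g(x),g(x'))\le\Theta(x,x').\tag{12}$$

*Step 2: the homogeneous problem.* Let $\varepsilon>0$ and $p_0=0$. As long as $\|g(x_j)\|\ge(j+1)\varepsilon$, put
$$p_{j+1}=(j+1)\varepsilon\,\frac{g(x_j)}{\|g(x_j)\|},$$
and choose $x_{j+1}\in\Phi(z+p_{j+1})$ with $\|x_{j+1}-x_j\|\le\|p_{j+1}-p_j\|$.

Set $x_{-1}=x_0$. Each $p_j$ is a multiple of $g(x_{j-1})$ by a factor in $[0,1]$. So (12) gives $\Theta(p_{j+1},p_j)\le\Theta(x_j,x_{j-1})$, and hence
$$(\|x_{j+1}\|-\|x_j\|)^2+\Theta(x_{j+1},x_j)\le\varepsilon^2+\Theta(x_j,x_{j-1}).$$
Summation gives, whenever $x_n$ is defined,
$$\sum_{j=0}^{n-1}(\|x_{j+1}\|-\|x_j\|)^2+\Theta(x_n,x_{n-1})\le n\varepsilon^2 .$$
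Using the Cauchy–Schwarz inequality for the first estimate, we deduce

$$\|x_n\|\le1+n\varepsilon=1+\|p_n\|,\qquad \|x_n-x_{n-1}\|^2\le n\varepsilon^2.\tag{13}$$

Since $n\varepsilon\le\|g(x_{n-1})\|\le\mu(1+n\varepsilon)$, we have $n\varepsilon\le\mu/(1-\mu)$. The process therefore stops at some $n$, and there
$$\|g(x_n)\|<(n+1)\varepsilon,\qquad \|x_n-x_{n-1}\|\le\varepsilon':=\sqrt{\mu\varepsilon/(1-\mu)} .$$
It follows that $\|g(x_{n-1})-p_n\|=\|g(x_{n-1})\|-n\varepsilon\le\varepsilon+\varepsilon'$, and so $\|g(x_n)-p_n\|\le\varepsilon+2\varepsilon'$. For small $\varepsilon$, Lemma 1 and (13) give a point $u_0$ with
$$u_0\in\Phi(z+g(u_0)),\qquad\|u_0\|\le\sigma+\|g(u_0)\| .$$

By (10), $\|u_0\|\le R$ and $q\,t(u_0)^2\le\chi(\|u_0\|)$, where $\chi(r)=\ell^2r^2-((r-\sigma)^+)^2$. Since $\ell^2\ge\mu$, the function $\chi$ is nondecreasing on $[0,R]$. Also $\chi(R)=q$. Hence $t(u_0)\le1$.

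*Step 3: return to $f$.* Fix $m$ and put $g_j=(1-\frac jm)g+\frac jmf$. These maps are $\ell$–Lipschitz and equal $f$ on $\Sigma$. As long as $j<m$ and $t(u_j)\le1$, we have $\|u_j\|\le R$, and Lemma 1 gives
$$u_{j+1}\in\Phi(z+g_{j+1}(u_{j+1})),\qquad\|u_{j+1}-u_j\|\le\varepsilon_m:=\frac{2R}{m(1-\ell)} .$$
If $t(u_j)\le1$ for all $j\le m$, then $u_m$ solves (5) and lies in $B_R(0)$.

Otherwise $t(u_j)\le1<t(u_{j+1})$ for some $j$. The segment between these points meets $\Sigma$, so $\|f(u_j)-g_j(u_j)\|\le2\varepsilon_m$. Lemma 1 then gives a solution of (5) of norm at most $R+2\varepsilon_m/(1-\ell)$. This is less than $K$ for large $m$.

**Case 3.** Fix $n$ and put $s_j=j/n$, $x_{-1}=x_0$, $p_0=0$, $v_0=0$. For $1\le j\le n$ let
$$p_j=s_jf(x_{j-1}),\qquad v_j=n\|p_j-p_{j-1}\|,$$
and choose $x_j\in\Phi(z+p_j)$ with $\|x_j-x_{j-1}\|\le v_j/n$. Let $\tau_n$ be the continuous function with $\tau_n(0)=1$ and slope $v_j$ on $[s_{j-1},s_j]$.

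Then $\|x_j\|\le\tau_n(s_j)$ and $v_{j+1}\le\mu\tau_n(s_j)+\lambda v_j$. By induction $v_{j+1}\le\mu\tau_n(s_j)/(1-\lambda)$. So $\tau_n\le e^{\mu/(1-\lambda)}$, and the slopes are bounded independently of $n$. In particular $\|f(x_n)-p_n\|\le\lambda v_n/n\to0$.

In the Hilbert space $Y$ we have the identity
$$\|s'y'-sy\|^2=(s'-s)\big(s'\|y'\|^2-s\|y\|^2\big)+ss'\|y'-y\|^2 .$$
Applying it to $p_{j+1}-p_j$ and summing, we find for $m\le n$
$$\frac1n\sum_{j=1}^m(1-\lambda^2s_js_{j+1})v_j^2\le s_m\|f(x_{m-1})\|^2\le\mu^2s_m\tau_n(s_m)^2 .$$
Along a subsequence, $\tau_n$ converges uniformly to a Lipschitz function $\tau$, and $\tau_n'\to\tau'$ weakly in $L_2$. Lower semicontinuity gives

$$I(s):=\int_0^s(1-\lambda^2\sigma^2)\tau'(\sigma)^2\,d\sigma\le\mu^2s\,\tau(s)^2\qquad(0\le s\le1).\tag{14}$$

By Lemma 1, it remains to prove $\tau(1)\le\tau_*(1)$.

Since $1-\lambda^2s^2=(S-\mu s)(S+\mu s)$, differentiation shows that $\tau_*$ satisfies (14) with equality. Denote the corresponding integral by $I_*$. The positive function
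$$W=(1-\lambda^2s^2)\tau_*'=\mu(S+\mu s)\tau_*$$
is nondecreasing, because
$$\frac{W'}{\mu\tau_*}=\frac{2\mu S}{S-\mu s}-\frac{\nu^2s}{S}\ge0 .$$
Here we used $4\mu s(S-\mu s)\le S^2$ and $\nu^2\le8\mu^2$.

Let $r=\max\tau/\tau_*$ be attained at $\bar s$. By (14), $I\le r^2I_*$. As $1/W$ is positive and nonincreasing, integration by parts gives
$$\int_0^{\bar s}\frac{\tau'^2}{\tau_*'}\,ds=\int_0^{\bar s}\frac{dI}{W}\le r^2\int_0^{\bar s}\frac{dI_*}{W}=r^2(\tau_*(\bar s)-1).$$
The Cauchy–Schwarz inequality now yields $\tau(\bar s)-1\le r(\tau_*(\bar s)-1)=\tau(\bar s)-r$. Hence $r\le1$. □

*Proof of Theorem 1.* We may take $x^*=0$. The map $\Phi=(F+G)^{-1}$ has closed graph. Choose $(\mu',\lambda')=\kappa(\mu,\lambda)$ with $\kappa>1$ and $\lambda'<1$, and $K>K_i(\mu',\lambda')$, such that $\mu'K<c$. Decrease $a$ so that $B_a(0)\subset V$ and, on this ball,
$$M\|[x,0;F]-[u,v;F]\|\le\mu',\qquad M\|[x,y;F]-[u,v;F]\|\le\lambda' .$$
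Let $\rho$ be given by Proposition 1, and put $\delta=\min\{a,M\rho\}$.

For distinct $x_{k-1},x_k\in B_\delta(0)$ we have $y_k\in B_\delta(0)$ and $y_k\ne x_k$. Set
$$f(x)=F(x)-F(0)-[y_k,x_k;F]\,x,\qquad z=-f(x_k).$$
By (3), $f$ satisfies (9) with $\mu',\lambda'$. Thus $M\|z\|\le\mu'\|x_k\|$ and $\|z\|\le\rho$. The inclusion in (2) is exactly $x_{k+1}\in\Phi(z+f(x_{k+1}))$, so it has a solution with $\|x_{k+1}\|\le c\|x_k\|$. If $c<1$ and $x_k\neq0$, this point lies in $B_\delta(0)$ and differs from $x_k$, and the argument can be repeated. □

## 4. OPTIMALITY STUDY

**Theorem 2.** *Let $0<\mu\le\lambda\le2\mu$, $\lambda<1$ and $i\in\{1,2\}$. There is a problem (1) satisfying ($\mathcal H1$)–($\mathcal H3$), with $M=1$ and $\omega\equiv\mu$, which has the following property. For all $\beta\in[0,1[$, $c<\mu K_i$ and $\delta>0$, there are distinct $x_0,x_1\in B_\delta(x^*)\setminus\{x^*\}$ such that every solution $x_2$ of (2) satisfies*
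$$\|x_2-x^*\|>c\,\|x_1-x^*\| .$$
*For $i=1$ the spaces are separable Banach spaces, and for $i=2$ they are $X=Y=\mathbb R$.*

**Corollary 1.** *Assumptions ($\mathcal H1$) and ($\mathcal H2$) alone guarantee (4), with some $c<1$ and from all distinct starting points near $x^*$, if and only if $\mu<\sqrt2-1$ in the class of Banach spaces, and if and only if $\mu<1/2$ in the class of Hilbert spaces.*

We first show that the constants in Proposition 1 are optimal.

**Proposition 2.** *Let $0<\mu\le\lambda<1$. In each situation below there are $M>0$, an $M$–Lipschitz map $\Phi$ with closed graph and $0\in\Phi(0)$, a map $f$ satisfying (9) on $X$, and $z\ne0$, such that all solutions of (5) have $\|x\|\ge TM\|z\|$:*

1. *$T<K_1$, with $X=\ell_1$ and $Y$ isomorphic to $c_0$;*
2. *$T=K_2$, with $X=Y=\mathbb R$;*
3. *$T<K_3$, with $X$ a finite–dimensional $\ell_1$ space and $Y$ the Euclidean plane;*
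4. *$T=(1+N\mu^2/36)^{1/2}$, where $N=\lfloor\log_2\frac1{1-\lambda}\rfloor$, with $X$ a Hilbert space and $Y$ a Banach space.*

Replacing $\Phi,f,z$ by $r\Phi(\cdot/r)$, $rf(\cdot/r)$, $rz$ makes $\|z\|$ arbitrarily small without changing the constants.

The map $\Phi$ will come from a tree. Let $\mathcal T$ be the set of words of length at most $N$ over some alphabet. We write $\emptyset$ for the empty word, $|\xi|$ for the length of $\xi$, and $\eta\preceq\xi$ when $\eta$ is an initial segment of $\xi$. Deleting the last letter of $\xi$ gives $\xi^-$, and $\xi$ is called a child of $\xi^-$. Fix times $0=t_{-1}<t_0=1<t_1<\dots<t_N$.

**Lemma 3.** *Let $f:X\to Y$ be continuous and $\|z\|=1$. For each $\xi\in\mathcal T$, with $j=|\xi|$, let there be given*

- *a functional $\varphi_\xi\in Y^*$ of norm at most one,*
- *a 1–Lipschitz curve $\Gamma_\xi:[t_{j-1},t_j]\to X$, starting where $\Gamma_{\xi^-}$ ends if $j\ge1$,*
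- *a $C^1$ function $h_\xi:[t_{j-1},t_j]\to\mathbb R$ with $h_\xi'\ge1/M$.*

*Suppose that $\Gamma_\emptyset(0)=0$, $h_\emptyset(t)=t-1$, $\varphi_\emptyset(z)=1$, and:*

(a) *for $|\xi|=j<N$ and $p\in Y$, with $\xi'$ ranging over the children of $\xi$,*
$$\inf_{\xi'}\big(\varphi_{\xi'}(p)-h_{\xi'}(t_j)\big)\le\big(\varphi_\xi(p)-h_\xi(t_j)\big)^+;$$

(b) *the gaps $\varphi_\xi(f(\Gamma_\xi(t)))-h_\xi(t)$ have a common lower bound $\Delta>0$;*

(c) *$\|\Gamma_\xi(t_N)\|\ge T$ when $|\xi|=N$.*

*Then there is an $M$–Lipschitz map $\Phi$, with closed graph and $0\in\Phi(0)$, such that all solutions of (5) have $\|x\|\ge T$.*

*Proof.* Let the graph of $\Phi$ be the closure of
$$Z=\{(y,\Gamma_\xi(t)):\varphi_\xi(y-z)\le h_\xi(t)\}\cup\{(y,x):\|x\|\ge T\}.$$
Then $(0,0)\in Z$. By (b), every $(y,x)\in Z$ satisfies $\|x\|\ge T$ or $\|z+f(x)-y\|\ge\Delta$. This alternative passes to the closure, which proves the assertion on (5).

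For the Lipschitz property it suffices to show $\operatorname{dist}(x,\Phi(y'))\le M\|y'-y\|$ for $(y,x)\in Z$ and $y'\in Y$. This is trivial if $\|x\|\ge T$. Otherwise $x=\Gamma_\xi(t)$, and the defect $E=\varphi_\xi(y'-z)-h_\xi(t)$ is at most $\|y'-y\|$.

Fix $\varepsilon>0$, and increase $t$ while $E>0$. At the end of a curve, use (a) to pass to a child for which $E$ increases by at most $\varepsilon$. Along the curves $E$ decreases at a rate of at least $1/M$. After a time at most $M(\|y'-y\|+N\varepsilon)$, either $E\le0$ or $t=t_N$. In both cases we have reached $\Phi(y')$. □

*Proof of Proposition 2.* For assertion 2 take $M=z=1$, $\Phi(y)=\{y\}$ and $f(x)=\mu x$. The same formulas, with $X=Y$ and a unit vector $z$, give $T=1/(1-\mu)$ in any space. In the other assertions we may assume $T>1$. We may also assume $\mu<\lambda$: in assertions 1 and 3 decrease $\mu$ slightly, and note that the construction for assertion 4 below does not need this restriction.

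**Assertion 1.** Take the alphabet $\mathbb N$. For $\gamma\in\,]0,1[$ let $Y_\gamma$ be $c_0(\mathcal T)$ with the norm
$$\|y\|=\sup_\xi|\varphi_\xi(y)|,\qquad \varphi_\xi(y)=\sum_{\eta\preceq\xi}\gamma^{|\xi|-|\eta|}y_\eta .$$
Since the depth is finite and $y_\xi=\varphi_\xi(y)-\gamma\varphi_{\xi^-}(y)$, this norm is equivalent to the usual one. Denote the unit coordinate vectors by $e_\xi$. Put $z=e_\emptyset$, $h_\emptyset(t)=t-1$ and, for $|\xi|=j\ge1$,

$$h_\xi(t)=\gamma h_{\xi^-}(t_{j-1})+t-t_{j-1}.\tag{15}$$

For a child $\xi'$ of $\xi$,
$$\varphi_{\xi'}(p)-h_{\xi'}(t_j)=\gamma\big(\varphi_\xi(p)-h_\xi(t_j)\big)+p_{\xi'} .$$
As $p\in c_0$, condition (a) holds. We take $M=1$.

Now choose
$$r=T^{1/N},\qquad t_j=r^j\ \ (j\ge0),\qquad \gamma=1-\frac{\lambda-\mu}{\mu}(r-1).$$
As $N\to\infty$, $(r/\gamma)^N\to T^{\lambda/\mu}<1/(1-\lambda)$. Fix $N$ with $\gamma>0$ and

$$(1-\lambda)r^N<\gamma^N.\tag{16}$$

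Let $X=\ell_1(\mathcal T)$ and $Y=Y_\gamma$, and let $\Gamma_\xi$ have constant velocity $e_\xi$. Then $\|\Gamma_\xi(t)\|=t$, so (c) holds.

*The map $f$.* Let $\varepsilon>0$ and $\pi(t)=(t-\varepsilon)^+$. Define $g_\emptyset=0$ and
$$\bar g_\xi(x)=\mu\sum_{\eta\preceq\xi}\big(1-\gamma^{|\xi|-|\eta|}\big)\pi(x_\eta),\qquad g_\xi(x)=\min\big\{\gamma g_{\xi^-}(x)+(\lambda-\mu)\pi(x_\xi),\ \bar g_\xi(x)\big\}.$$
We have $0\le g_\xi\le\bar g_\xi$ and $\bar g_{\xi^-}\le\bar g_\xi$. So $g_\xi(x)=\gamma g_{\xi^-}(x)$ whenever $\pi(x_\xi)=0$, which is the case for all but finitely many $\xi$. There is therefore a finitely supported $g(x)\in Y$ with $\varphi_\xi(g(x))=g_\xi(x)$ for all $\xi$. Set $f(x)=\mu Jx+g(x)$, where $J:X\to Y$ is the inclusion.

*Divided differences.* For $u,v\in X$ we claim that there are numbers $D_{\xi\eta}$, zero unless $\eta\preceq\xi$, such that, with $m=|\xi|-|\eta|$,

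$$g_\xi(u)-g_\xi(v)=\sum_{\eta\preceq\xi}D_{\xi\eta}(u_\eta-v_\eta),\qquad 0\le D_{\xi\eta}\le\max\{\mu(1-\gamma^m),(\lambda-\mu)\gamma^m\}.\tag{17}$$

The row of $\emptyset$ is zero. If $\pi(u_\xi)=\pi(v_\xi)=0$, take $\gamma$ times the row of $\xi^-$. Otherwise use two facts: the increment of a minimum is a convex combination of the increments of its two arguments, and the difference quotients of $\pi$ lie in $[0,1]$. This proves (17) by induction.

When $v=0$, we choose the rows with $\pi(u_\xi)>0$ differently. Since $0\le g_\xi(u)\le\bar g_\xi(u)$, we can take the row representing $\bar g_\xi(u)$, multiplied by a number in $[0,1]$. Then all entries satisfy $0\le D_{\xi\eta}\le\mu(1-\gamma^m)$.

In both constructions, all but finitely many rows are $\gamma$ times the row of the parent. So $\varphi_\xi(De_\eta)=D_{\xi\eta}$ defines a bounded operator $D:X\to Y$. Put $[u,v;f]=\mu J+D$. The norm of an operator $A:X\to Y$ equals $\sup_{\xi,\eta}|\varphi_\xi(Ae_\eta)|$. Hence

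$$\|[u,0;f]\|\le\mu,\qquad\|[u,v;f]\|\le\lambda,\qquad\|[u,v;f]-[u',v';f]\|\le\max\{\mu,\lambda-\mu\}.\tag{18}$$

In particular, (9) holds.

*The gaps.* First compute the scalar functions $f_\xi=\mu\varphi_\xi+g_\xi$ with $\varepsilon=0$. For $x\ge0$ they satisfy $f_\emptyset(x)=\mu x_\emptyset$ and
$$f_\xi(x)=\min\Big\{\gamma f_{\xi^-}(x)+\lambda x_\xi,\ \mu\sum_{\eta\preceq\xi}x_\eta\Big\}.$$
Since $\gamma\mu+\lambda(r-1)=\mu r$, induction on $j=|\xi|\ge1$ gives
$$f_\xi(\Gamma_\xi(t))=\gamma\mu t_{j-1}+\lambda(t-t_{j-1})\le\mu t,$$
with equality at $t=t_j$. The gap thus decreases along each curve, and its final value $\Delta_j$ satisfies $\Delta_0=\mu$ and

$$\Delta_j=\gamma\Delta_{j-1}-(1-\lambda)(t_j-t_{j-1}).\tag{19}$$

The solution is $\Delta_j=\frac\mu\lambda\big(\gamma^j-(1-\lambda)r^j\big)$, which is positive for $j\le N$ by (16). Restoring $\varepsilon$ changes each $g_\xi$ by at most $(N+1)\varepsilon$. So (b) holds for small $\varepsilon$, and Lemma 3 applies.

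**Assertion 3.** Take the alphabet $\{-1,1\}$ and $t_j=T^{j/N}$ for $j\ge0$. Let $X=\ell_1(\mathcal T)$ and $\Gamma_\xi$ be as above, and let $Y=\mathbb C$, $z=1$. Let $s(t)$ be the inverse of $\tau_*$ on $[1,T]$, so that $0\le s(t)<1$, and put $\theta(t)=\arcsin(\nu s(t))$.

On $[0,1]$ set $\psi_\emptyset=0$, $m_\emptyset(t)=\mu t$ and $l_\emptyset(t)=t-1$. If $|\xi|=j\ge1$ and $\xi$ ends with the letter $\epsilon$, set
$$\psi_\xi(t)=\psi_{\xi^-}(t_{j-1})+\epsilon\,\frac\nu\mu\log\frac t{t_{j-1}},\qquad m_\xi(t)=\mu t\,e^{\mathrm i\psi_\xi(t)},\qquad l_\xi(t)=s(t)\,m_\xi(t).$$
These curves join continuously at the nodes. Since $\mu t\,s'=S(s)-\mu s$, we have for $j\ge1$
$$|m_\xi'|=\lambda,\qquad l_\xi'=e^{\mathrm i(\psi_\xi+\epsilon\theta)} .$$

The union $\Gamma$ of the curves $\Gamma_\xi$ is a compact metric tree in $X$, because each edge uses its own coordinate. The map $m:\Gamma_\xi(t)\mapsto m_\xi(t)$ is $\lambda$–Lipschitz on $\Gamma$, and $|m(x)|=\mu\|x\|$. Let $P:X\to\Gamma$ be the retraction of Lemma 2, and put $f=m\circ P$. As $P(0)=0$, the map $f$ is $\lambda$–Lipschitz with $|f(x)|\le\mu\|x\|$.

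Put $u_\xi=l_\xi'(t_j)$, $\varphi_\xi=\langle u_\xi,\cdot\rangle$ and $h_\xi=\langle u_\xi,l_\xi\rangle$. By uniform continuity, $h_\xi'\ge1/M_N$ for large $N$, where $M_N\to1$.

The vectors $u_{\xi'},u_{\xi''}$ of the two children of $\xi$ have arguments $\psi_\xi(t_j)\pm\alpha_{j+1}$, where
$$\alpha_{j+1}=\frac{\nu\log T}{\mu N}+\theta(t_{j+1}).$$
For large $N$ we have $\theta(t_j)<\alpha_{j+1}<\pi/2$. So $u_\xi=Au_{\xi'}+Bu_{\xi''}$ with $A,B\ge0$, and $A+B\ge1$ by the triangle inequality. Taking the inner product with $p-l_\xi(t_j)$ gives (a).

On the first curve the gap is at least $\mu$. On the others it equals $(1-s(t))\langle u_\xi,m_\xi(t)\rangle$. This is positive, since the angle between the two vectors is at most $\alpha_j$. By compactness (b) holds, and Lemma 3 gives an $M_N$–Lipschitz map $\Phi$.

To obtain exactly the prescribed constants, perform this construction with $(\kappa\mu,\kappa\lambda)$ and $T/\kappa$, where $\kappa<1$ is so close to one that $T/\kappa<K_3(\kappa\mu,\kappa\lambda)$. Then take $M=1/\kappa$, and $N$ with $M_N\le M$.

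**Assertion 4.** Take the alphabet $\mathbb N$, $X=\ell_2(\mathcal T)$, $Y=Y_{1/2}$, $z=e_\emptyset$, $M=1$ and $t_j=1+j\mu/6$ for $j\ge0$. Define $h_\xi$ by (15), so that (a) holds. Put
$$w_\emptyset=\tfrac\mu2e_\emptyset,\qquad w_\xi=\tfrac12w_{\xi^-}+k_\xi e_\xi,$$
where $k_\xi>0$ is chosen so that $\|w_\xi\|=\lambda$.

Let $f_\emptyset(x)=\mu x_\emptyset/2$, and let $f_\xi(x)$ be the truncation of $\frac12f_{\xi^-}(x)+k_\xi x_\xi$ to $[-\mu|x_\emptyset|,\mu|x_\emptyset|]$. By induction and the Cauchy–Schwarz inequality, $f_\xi$ depends only on the coordinates $\eta\preceq\xi$ and is $\|w_\xi\|$–Lipschitz. Moreover $|f_\xi(x)-\frac12f_{\xi^-}(x)|\le|x_\xi|$. So $\varphi_\xi\circ f=f_\xi$ defines a map $f:X\to Y$, and it satisfies (9).

Let $\Gamma_\emptyset(t)=te_\emptyset$, and let the other curves have velocity $w_\xi/\lambda$. All these velocities have nonnegative inner products, which gives (c). For $\eta\preceq\zeta$ we have $0\le\langle w_\eta,w_\zeta\rangle\le2^{|\eta|-|\zeta|}\lambda^2$. Hence, for $x=\Gamma_\xi(t)$ with $\xi\ne\emptyset$, and for $\eta\preceq\xi$,
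$$0\le\langle w_\eta,x\rangle\le\frac\mu2+3\cdot\frac\mu6\le\mu x_\emptyset .$$
No truncation occurs for these $\eta$, so $f_\xi(x)=\langle w_\xi,x\rangle$. The gaps therefore obey (19) with $\gamma=1/2$ and $\Delta_0=\mu/2$. This gives
$$\Delta_j\ge\mu\Big(2^{-j-1}-\frac{1-\lambda}3\Big)>0\qquad(j\le N),$$
because $2^{-N}\ge1-\lambda$. Lemma 3 completes the proof. □

*Proof of Theorem 2.* In both examples $x^*=0$.

Let $i=2$. Put
$$E=\bigcup_{n\ge1}[2^{-n},2^{-n}+4^{-n}],\qquad F(x)=-\mu\operatorname{meas}(E\,\cap\,]-\infty,x]),\qquad G(x)=\{x-F(x)\}.$$
Then $F+G$ is the identity and all divided differences lie in $[-\mu,0]$. So ($\mathcal H1$)–($\mathcal H3$) hold. If $x_0\ne x_1$ belong to the same interval of $E$, then $[y_1,x_1;F]=-\mu$, and (2) reads
$$(1-\mu)x_2-F(x_2)=-\mu x_1-F(x_1).$$
The left side increases strictly with $x_2$, and the right side is negative. Hence the only solution is $x_2=-(\mu x_1+F(x_1))/(1-\mu)$. Since $F(x)=o(x)$, we get $|x_2|/|x_1|\to\mu K_2$ as $x_1\to0$.

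Let $i=1$. If $\mu=\lambda$, the preceding example suffices. Otherwise choose $1<T_n\uparrow K_1$. Let $X_n,Y_n,\Phi_n,f_n$ be the example of assertion 1 for $T_n$, rescaled so that $z_n=e_\emptyset/n$. Rescaling preserves (18). Form the $\ell_1$–sums
$$X=\mathbb R\oplus X_1\oplus X_2\oplus\cdots,\qquad Y=Y_1\oplus Y_2\oplus\cdots .$$
Writing $x=(x^0,x^1,x^2,\dots)$, define
$$F(x)=(f_n(x^n))_{n\ge1},\qquad \Phi(y)=\{x\in X:\ x^n\in\Phi_n(y^n)\text{ for all }n\ge1\},\qquad G=\Phi^{-1}-F .$$
The map $F$ is Lipschitz, and $\Phi$ and $G$ have closed graphs. Working in the $n$-th block with an error $2^{-n}\varepsilon$ shows that $(F+G)^{-1}=\Phi$ is 1–Lipschitz.

If $v\ne0$ and $u,v$ differ only in the coordinate $x^0$, put $[u,v;F]=0$. This satisfies (3), since $F(u)=F(v)$. For all other pairs let $[u,v;F]$ act blockwise by $[u^n,v^n;f_n]$ and vanish on the summand $\mathbb R$. By (18) and $\lambda\le2\mu$, ($\mathcal H1$) holds with $\omega\equiv\mu$, and ($\mathcal H3$) holds.

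Let $x_1$ equal $-e_\emptyset/(n\mu)$ in the $n$-th block and zero elsewhere, and let $x_0=x_1+(1/n,0,0,\dots)$. Then $F(x_1)=-z_n$ and $[y_1,x_1;F]=0$. So (2) reads $x_2\in\Phi(z_n+F(x_2))$, and the $n$-th block gives
$$\|x_2\|\ge T_n/n=\mu T_n\|x_1\| .$$
It remains to take $n$ large. □

*Proof of Corollary 1.* For $\mu<1/2$, apply Theorem 1 with $\lambda=2\mu$. The two ratios are $\mu/\sqrt{1-2\mu}$ and $\mu/(1-\mu)$. They are less than one exactly in the stated ranges.

Conversely, Theorem 2 excludes every $c<1$ when $i=1$, $\mu=\sqrt2-1$, $\lambda=2\mu$, and when $i=2$, $\mu=\lambda=1/2$. These examples also satisfy ($\mathcal H1$) with any larger constant $\omega$. □

**Application 1.** Let $C$ be a closed subset of $Y$ and $G\equiv-C$. Then (1) is the feasibility problem $F(x)\in C$, whose solutions are typically not isolated. Suppose that ($\mathcal H1$) and ($\mathcal H2$) hold with $\mu=0.4$. The Lyusternik–Graves estimate gives the bound $\mu/(1-2\mu)=2$, which does not prove convergence. Theorem 1 gives every ratio above $2/\sqrt5$ in Banach spaces, and every ratio above $2/3$ in Hilbert spaces.

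**Remark 1.** Theorem 1 of [2] assumes ($\mathcal H1$), ($\mathcal H2$) and
$$\|[x,x^*;F]\|\le d_0,\qquad \|[x,y;F]\|\le d,\qquad Md<1,\qquad c_0:=\frac{M\omega(2a(1-\beta),a)}{1-Md_0}<1 .$$
It asserts (4) for all $c\in\,]c_0,1[$. Both examples of Theorem 2 contradict this.

- In the scalar example $d=\mu$, and $d_0$ is arbitrarily small on a small neighborhood. So $c_0$ is close to $\mu$, whereas the true ratio is $\mu/(1-\mu)$.
- In the Banach example with $\lambda=2\mu<1$, we may take $d_0=\mu$ and $d=2\mu$. Then $c_0=\mu/(1-\mu)<1$, whereas the true ratio $\mu/\sqrt{1-2\mu}$ is unbounded as $\mu\to1/2$.

The proof in [2] uses the modulus of $(F+G)^{-1}$ for $(F(x^*)+G)^{-1}$. It also draws a fixed point estimate with $d_0$ from a contraction constant involving $d$. Propositions 1 and 2 describe what a center constant does give in such an estimate.

**Remark 2.** If $x^*$ is an isolated solution, (6) gives $\|x-x^*\|\le M\|y\|$ for $x\in\Phi(y)$ near $x^*$. Under ($\mathcal H1$)–($\mathcal H3$), every ratio above $\mu/(1-\mu)$ is then valid in all Banach spaces, in agreement with [5]. The difference between $K_1$ and $K_2$ is thus due to nonisolated solutions.

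Theorem 2 and Corollary 1 concern the estimate (4) at every step, as in [2]. They do not assert divergence beyond the thresholds. We also do not claim that the ratio $\mu K_3$ is optimal for method (2) in Case 3.

## REFERENCES

[1] ALONSO, L., GOLDSTEIN, A.S. and REINGOLD, E.M., *"Lion and man": upper and lower bounds*, ORSA J. Comput., **4** (1992), 447–452.

[2] ARGYROS, I.K. and HILOUT, S., *An improved local convergence analysis for Secant–like method*, Mathematica, **55 (78)** (2013), 15–21.

[3] ARONSZAJN, N. and PANITCHPAKDI, P., *Extension of uniformly continuous transformations and hyperconvex metric spaces*, Pacific J. Math., **6** (1956), 405–439.

[4] BOLLOBÁS, B., LEADER, I. and WALTERS, M., *Lion and man – can both win?*, Israel J. Math., **189** (2012), 267–286.

[5] CIBULKA, R., DONTCHEV, A.L. and KRUGER, A.Y., *Strong metric subregularity of mappings in variational analysis and optimization*, J. Math. Anal. Appl., **457** (2018), 1247–1282.

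[6] CIBULKA, R., FABIAN, M. and KRUGER, A.Y., *On semiregularity of mappings*, J. Math. Anal. Appl., **473** (2019), 811–836; arXiv:1711.04420.

[7] DONTCHEV, A.L. and HAGER, W.W., *An inverse mapping theorem for set–valued maps*, Proc. Amer. Math. Soc., **121** (1994), 481–489.

[8] DONTCHEV, A.L. and ROCKAFELLAR, R.T., *Implicit functions and solution mappings*, 2nd ed., Springer, New York, 2014.

[9] FRIGON, M. and GRANAS, A., *Résultats du type de Leray–Schauder pour des contractions multivoques*, Topol. Methods Nonlinear Anal., **4** (1994), 197–208.

[10] HERNÁNDEZ, M.A. and RUBIO, M.J., *A uniparametric family of iterative processes for solving nondifferentiable equations*, J. Math. Anal. Appl., **275** (2002), 821–834.

[11] HILOUT, S., *An uniparametric Secant–type method for nonsmooth generalized equations*, Positivity, **12** (2008), 281–287.

[12] KIRK, W.A., *Hyperconvexity of $\mathbb R$–trees*, Fund. Math., **156** (1998), 67–72.

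[13] LITTLEWOOD, J.E., *Littlewood's miscellany* (B. Bollobás, ed.), Cambridge University Press, 1986.

[14] LÓPEZ–ACEDO, G., NICOLAE, A. and PIĄTEK, B., *"Lion–Man" and the fixed point property*, Geom. Dedicata, **202** (2019), 69–80.

[15] ROUBAL, T., *Anisotropic higher–order semiregularity of degenerate generalized equations*, arXiv:2607.29114 (2026).
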